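# Zero Duality Gap with Continuously Differentiable Data: Gap-Free Classes Have Bounded Dimension

Claude

*Autonomous unpublished manuscript*

By the S-lemma, a strictly feasible quadratic problem with one constraint has no duality gap, whether it is convex or not. We ask how large a linear space of functions with this property can be, assuming that it contains the affine functions and a function dominating all the others. For $C^1$ functions of $d$ variables, restricted to an arbitrary closed set, we prove that the dimension is at most $(d+1)4^d$. If the space also contains $\|x\|^2$, the bound drops to $3d(d+1)/2$, which is sharp up to a factor of three. For $d\ge 2$, a single point of non-differentiability allows infinite dimension. As a further application, $C^1$ immersions of compact $d$-manifolds with the two-piece property span a space whose dimension is bounded in terms of $d$.

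Keywords: Dual optimization, min-sup property, hidden convexity, S-lemma, one-skeleton, two-piece property

Mathematics Subject Classification: 49N15, 90C26, 52A20, 53C42

## 1. Introduction and notation.

Let $X$ be a nonempty closed subset of $\mathbb R^n$, and let $f,g:X\to\mathbb R$ be continuous. We consider the problem

$$(P)\qquad \text{minimize } f(x) \text{ over all } x\in X \text{ such that } g(x)\le 0,$$

and its Lagrangian dual

$$(D)\qquad \text{maximize } \inf_{x\in X}\big(f(x)+\lambda g(x)\big) \text{ over all } \lambda\ge 0 .$$

Ernst and Volle [6] characterized, with no convexity assumption, the min-sup property

$$(MS)\qquad -\infty<\sup(D)=\min(P)\le+\infty .$$

Their criterion treats one problem at a time. In applications one would rather have a whole class of non-convex data for which $(MS)$ is known in advance. As duality forms linear combinations of the data, the natural classes are linear spaces.

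**Definition 1.1.** Let $\mathcal F$ be a linear space of continuous functions on $X$. A function $e\in\mathcal F$ is *dominant* if, for every $g\in\mathcal F$, the function $e+\varepsilon g$ is bounded from below for some $\varepsilon>0$. We call $\mathcal F$ a *class* if it contains the affine functions and a dominant function.

A problem $(P)$ with $f,g\in\mathcal F$ is *regular* if $g$ takes a negative value and $f+\lambda g$ is dominant for some $\lambda\ge0$. A class is *gap-free* if $\inf(P)=\sup(D)$ for all its regular problems.

When $X$ is compact, every function is dominant. Among quadratic functions on $\mathbb R^d$, the dominant ones are those with a positive definite Hessian. Regularity thus stands for strict primal and dual feasibility.

The purpose of this article is to show that a gap-free class of continuously differentiable functions cannot be large.

### 1.1. Known results.

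Problem $(P)$ corresponds to the perturbation function equal to $f(x)$ when $g(x)\le u$ and to $+\infty$ otherwise. For this function, [6, Theorem 2.3] reads as follows.

**Proposition 1.2.** *Assume that $\sup(D)>-\infty$, and set*
$$\mathcal A=\{(u,t)\in\mathbb R^2:\ \exists x\in X \text{ s.t. } g(x)\le u,\ f(x)\le t\}.$$
*Then $(MS)$ holds if and only if $\mathcal A$ and $\overline{\operatorname{co}}\,\mathcal A$ have the same intersection with $\{0\}\times\mathbb R$.*

The basic example of a gap-free class comes from the S-lemma (see [13]).

**Proposition 1.3.** *The quadratic functions on $\mathbb R^d$ form a gap-free class, of dimension $(d+1)(d+2)/2$.*

Other sufficient conditions for such hidden convexity rest on eigenvalue multiplicities [15], on continuous selections of Lagrangian minimizers [4], or on group symmetry [10].

The closest result in the opposite direction belongs to differential geometry. A continuous map from a compact space to $\mathbb R^N$ has the *two-piece property* if the preimage of every closed half-space is connected or empty. Tight immersions of connected manifolds have this property [3]. The first statement below is due to Kuiper [7], the second to Banchoff [1].

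**Proposition 1.4.** *A smooth immersion of a compact $d$-manifold with the two-piece property spans an affine space of dimension at most $d(d+3)/2$. For every $N\ge3$, however, there is a polyhedral surface with the two-piece property which spans $\mathbb R^N$.*

Kuiper and Pohl [8] treat topological embeddings of one particular manifold, the projective plane. Kuiper's general bound relies on the Hessian at a non-degenerate minimum. A $C^1$ function may have no Hessian at any point, and there is no reason for smoothing to preserve either the two-piece property or a zero duality gap. To our knowledge, it was not known whether $C^1$ data behave like smooth data or like polyhedral data.

### 1.2. Description of the results and plan of the article.

Section 2 shows that a class is gap-free exactly when its graph contains the extreme points and the edges of its closed convex hull. Attainment then follows automatically.

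The main technical result, Theorem 3.1, concerns any closed convex set in finite dimension. If, near one extreme point, its extreme points and edges lie on a $d$-dimensional $C^1$ manifold, then its dimension is less than $(d+1)4^d$. Theorem 4.1 gives a quadratic bound when some affine function is, on that manifold, a strongly convex $C^2$ function of linear coordinates.

Section 5 contains our main result, Theorem 5.1. *A gap-free class of $C^1$ functions of $d$ variables has dimension at most $(d+1)4^d$. It has dimension at most $3d(d+1)/2$ if it contains $\|x\|^2$, or if $X$ is a compact $C^2$ manifold of dimension $d$.* Remark 5.2 shows that the first bound fails for Lipschitz functions which are smooth off one point. Corollary 5.4 deduces that Banchoff's phenomenon does not occur for $C^1$ immersions.

### 1.3. Notation and requirements.

Submanifolds are embedded and without boundary, and $d\ge1$. Let $F$ be a closed convex set in a Euclidean space $E$. We write $\operatorname{ri}F$ and $\partial F$ for its relative interior and boundary, $\operatorname{ext}F$ for its extreme points, and $\operatorname{lin}F$ for the direction space of its affine hull $\operatorname{aff}F$. The *one-skeleton* $\operatorname{sk}F$ is the union of the faces of dimension at most one. Volumes in $F$ are taken in $\operatorname{aff}F$, with the counting measure when $F$ is a point. The union of the segments joining a set $A$ to a set $B$ is denoted by $A*B$.

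We use four standard facts (see [14, Sections 8 and 18] for the first two).

**(F1)** Each $q\in F$ lies in the relative interior of exactly one face $F(q)$, and a face of a face is a face. If $H$ is a closed half-space, an extreme point of $F\cap H$ belongs to $\operatorname{sk}F$. It belongs to $\operatorname{ext}F$ if it is interior to $H$.

**(F2)** Exposed points are dense in $\operatorname{ext}F$. If an affine function has a unique minimizer $p$ on $F$, its sublevel sets in $F$ are compact and shrink to $p$.

**(F3)** A point $p\in\operatorname{ext}F$ has a base of compact neighborhoods in $F$ of the form $F\cap H$ (separate $p$ from the convex hull of the intersection of $F$ with a small sphere). Hence the points of $\operatorname{sk}F$ in any neighborhood of $p$ span $\operatorname{aff}F$. Also, a face passing close enough to $p$ has an extreme point close to $p$.

**(F4)** Let $\dim F\ge2$, let $A\subset\partial F$ be a Borel set of positive surface measure, and let $Z\subset F$ span $\operatorname{aff}F$. Then $\{z\}*A$ has positive volume for some $z\in Z$. Indeed, this volume is proportional to the integral over $A$ of the distance from $z$ to the tangent hyperplane, and no hyperplane contains an affine basis.

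We also need two deeper theorems. The first is due to Larman and Rogers [9].

**Proposition 1.5.** *Two distinct exposed points of an $N$-dimensional compact convex set are joined by $N$ simple arcs in its one-skeleton, any two of which meet only at their endpoints.*

The second is used only in Section 4. Caravenna and Daneri [2] prove that, when Lebesgue measure is disintegrated over the faces of a finite convex function, almost every conditional measure is equivalent to the volume of its face. We apply this to the Lipschitz envelopes of the functions describing $\partial F$ in the coordinate directions. Their faces of slope less than the Lipschitz constant are exposed faces of $F$, and countably many envelopes account for all exposed faces. This gives the following statement.

**Proposition 1.6.** *Let $\dim F\ge2$, and let $A\subset\partial F$ be a Borel set of surface measure zero. Then, for almost every $q\in\partial F$, the set $A\cap F(q)$ has zero volume in $F(q)$.*

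## 2. A geometric characterization of gap-free classes.

Let $\mathcal F$ be a finite-dimensional class, spanned by the affine functions and by $f_1,\dots,f_r$. Set

$$\Phi(x)=(x,f_1(x),\dots,f_r(x)),\qquad K=\overline{\operatorname{co}}\,\Phi(X).$$

The set $\Phi(X)$ is closed. We identify the members of $\mathcal F$ with the affine functions on $\operatorname{aff}K$, so that

$$\dim\mathcal F=\dim K+1,\qquad \inf_X f=\inf_K f\quad\forall f\in\mathcal F. \tag{1}$$

On a sublevel set in $K$ of a dominant function, every member of $\mathcal F$ is bounded, so this set is compact. A function with compact sublevel sets increases strictly along every nonzero recession direction of $K$. This last property survives small perturbations, and hence implies dominance. The three properties are therefore equivalent. In particular, $K$ has an extreme point.

**Theorem 2.1.** *For a finite-dimensional class $\mathcal F$, the following statements are equivalent:*

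*i) $\mathcal F$ is gap-free,*

*ii) $\operatorname{sk}K\subset\Phi(X)$,*

*iii) $(MS)$ holds for all $f,g\in\mathcal F$ such that $f+\lambda g$ is dominant for some $\lambda\ge0$.*

The implication ii) ⇒ iii) is the usual facial argument for the exactness of a convex relaxation, as in [5] and [12].

**Proof of Theorem 2.1.** *i) ⇒ ii).* By (1) and (F2), the closed set $\Phi(X)$ contains the exposed points of $K$, hence all its extreme points.

Let now $q$ be relatively interior to a one-dimensional face. Pick $g\in\mathcal F$ which vanishes at $q$ and is not constant on this face. By (1), $g$ takes a negative value on $X$. Moreover, $q$ is an extreme point of $K'=K\cap\{g\le0\}$. In view of (F2), it suffices to show that every exposed point $q'$ of $K'$ lies in $\Phi(X)$.

Let $q'$ be the unique minimizer of $f\in\mathcal F$ on $K'$. Along each nonzero recession direction of $K$, either $f$ or $g$ increases strictly. If there are such directions, the linear part of $(f,g)$ maps a compact base of the recession cone onto a compact convex set which misses the closed negative quadrant. Strict separation gives $\lambda\ge0$ such that $f+\lambda g$ is dominant. If there are none, every $\lambda$ will do.

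Thus $(P)$ is regular, and (1) yields
$$\inf(P)=\sup(D)\le f(q').$$
Some sequence in $\Phi(X)\cap K'$ therefore minimizes $f$ over $K'$. By (F2) it converges to $q'$.

*ii) ⇒ iii).* Define $\mathcal A'$ like $\mathcal A$, with $K$ in place of $X$. This set is convex. It is closed because $f+\lambda g$ has compact sublevel sets in $K$. If $(u,t)\in\mathcal A'$, then $f$ has compact sublevel sets in $K\cap\{g\le u\}$, and attains its minimum there at an extreme point. By (F1) and ii), this point lies in $\Phi(X)$. Hence $\mathcal A=\mathcal A'$, and Proposition 1.2 applies.

The implication *iii) ⇒ i)* is immediate. $\square$

**Remark 2.2.** Let $\mathcal F$ be a gap-free class of any dimension, with a dominant function $e$. Every subspace containing $e$ and the affine functions is again a gap-free class. Indeed, if $h$ is dominant in the subspace, then $h-\varepsilon e$ is bounded from below for some $\varepsilon>0$, so $h$ is dominant in $\mathcal F$. It is therefore enough to prove dimension bounds for finite-dimensional classes.

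## 3. Convex sets whose one-skeleton lies on a $C^1$ manifold.

In this section and the next, we work under the following hypothesis.

$(H)$ *The set $K\subset E$ is closed and convex, $O\subset E$ is open and contains an extreme point of $K$, and $M\subset O$ is a $d$-dimensional $C^1$ submanifold such that $O\cap\operatorname{sk}K\subset M$.*

We do not assume that $M\subset K$.

**Theorem 3.1.** *Under $(H)$, it holds that $\dim K<(d+1)4^d$.*

We shall write each point of $\operatorname{ri}K$ as an affine combination of fewer than $4^d$ points of $M$. The proof is an induction on the following invariant of faces.

**Definition 3.2.** For a face $F$ of $K$ and $p\in O\cap\operatorname{ext}F$, set $T^F_p=T_pM\cap\operatorname{lin}F$. The *type* $\tau(F)$ is the least dimension of these spaces, with $\tau(F)=+\infty$ when $O\cap\operatorname{ext}F=\emptyset$.

A point $p$ realizing this least dimension is a *base point* of $F$. It is a *rim point* if, in addition, some linear form attains its minimum over $F$ at $p$ and does not vanish identically on $T_p^F$.

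Since $T_qM$ depends continuously on $q$, every limit of vectors of $T_q^F$, as $q\to p$, lies in $T_p^F$. Consequently, for a base point $p$,

$$\text{all } q\in\operatorname{ext}F \text{ near } p \text{ are base points, and } T_q^F\to T_p^F \text{ as } q\to p. \tag{2}$$

By (F2), every face of finite type has an exposed base point.

**Lemma 3.3.** *If $\tau(F)\le1$, then $\dim F\le2$.*

**Proof of Lemma 3.3.** Let $p$ be an exposed base point, and let $y$ be a linear form which is injective on $T^F_p$. As $M$ is $C^1$, unit secants between points of $M\cap F$ tending to $p$ accumulate only in $T^F_p$. Hence $y$ is injective on $M\cap F$ near $p$.

Suppose that $\dim F\ge3$, and apply Proposition 1.5 to a compact neighborhood $F\cap H$ of $p$ in $F$. We obtain three arbitrarily small arcs in $O\cap\operatorname{sk}F\subset M$ which start at $p$ and are otherwise disjoint. Their union admits no continuous injection into $\mathbb R$, a contradiction. $\square$

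The next lemma shows that a rim point lowers the type on an open part of the boundary.

**Lemma 3.4.** *Let $F$ have type $j\ge2$ and possess a rim point. Then there is a nonempty relatively open set $W\subset\partial F$ such that $\tau(F(q))\le j-1$ for all $q\in W$.*

**Proof of Lemma 3.4.** We work in $\operatorname{aff}F$, with the rim point $p$ as origin. There are a linear form $f\ge0$ on $F$ and a vector $v\in T^F_p$ with $f(v)<0$. Pick a closed ball $B(w,\rho)\subset F$, and set $s=f(w)/|f(v)|>0$.

For $0<\varepsilon\le1$, the ray from $\varepsilon w$ in the direction $v$ leaves $F$ at a point
$$q_\varepsilon=\varepsilon(w+s_\varepsilon v),\qquad 0<s_\varepsilon\le s.$$
Let $h$ be a linear form of norm one which is minimized over $F$ at $q_\varepsilon$. Since $B(\varepsilon w,\varepsilon\rho)\subset F$, we have $h(q_\varepsilon)\le h(\varepsilon w)-\varepsilon\rho$, and so $|h(v)|\ge\rho/s$.

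Let $W_0$ be the set of points $q\in\partial F$ such that every form $h$ of norm one minimized at $q$ satisfies
$$|h(v)|>\frac{\rho}{2s}. \tag{3}$$
This set is relatively open, by compactness of the unit sphere. It contains the points $q_\varepsilon$, which tend to $p$.

Let $W$ be the intersection of $W_0$ with a sufficiently small open ball around $p$, and let $q\in W$. By (F3) and (2), the face $G=F(q)$ has an extreme point $q'\in O$ such that $T^F_{q'}$ has dimension $j$ and contains a vector $v'$ with $\|v'-v\|<\rho/(2s)$. A form $h$ of norm one minimized at $q$ is constant on $G$, while $h(v')\ne0$ by (3). Hence $T^G_{q'}$ is a proper subspace of $T^F_{q'}$. $\square$

A face need not have a rim point. The following lemma, which is the key step, produces subfaces that either have one or have a lower type. It uses the Macbeath region $F\cap(2m-F)$, introduced in [11], and a connectedness argument of Borsuk–Ulam type.

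**Lemma 3.5.** *Let $F$ have type $j\ge2$, and let $p$ be an exposed base point. Every $m\in\operatorname{ri}F$ close enough to $p$ is the midpoint of two points $q,q'\in F$ such that each of the faces $F(q)$, $F(q')$ either has type less than $j$, or has type $j$ and possesses a rim point.*

**Proof of Lemma 3.5.** We work in $\operatorname{aff}F$, with $p$ as origin. Let $\varphi$ be a linear form whose unique minimizer on $F$ is $p$. Let $\mathbb S$ be the unit circle of a two-dimensional subspace of $T^F_p$. We regard its elements as linear forms by means of the scalar product.

After multiplying $\varphi$ by a large constant, we may assume, by (F2) and (2), that the compact set $C=F\cap\{\varphi\le1\}$ lies in $O$ and has the following property. For all $a\in C\cap\operatorname{ext}F$ and $\theta\in\mathbb S$, the space $T^F_a$ has dimension $j$ and contains a unit vector $v$ with $\theta(v)\ge1/2$. Fix $\eta>0$ with $2\eta\|\varphi\|<1/2$. Then

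$$\theta+2\eta\varphi \text{ does not vanish identically on } T^F_a\qquad\forall\theta\in\mathbb S,\ a\in C\cap\operatorname{ext}F. \tag{4}$$

Call a face $G$ of $F$ *one-sided* if there is $\theta\in\mathbb S$ such that $\theta>-\eta$ on $G\cap C$. Set
$$V=\{a\in F:\ \|a\|+2\eta\varphi(a)<\eta\}\subset C.$$

*Step 1: a one-sided face $G$ which meets $V$ has type less than $j$, or has type $j$ and a rim point.*

With $\theta$ as in the definition, the form $\theta+2\eta\varphi$ exceeds $\eta$ on $G\cap\{\varphi=1\}$, and is less than $\eta$ on $G\cap V$. Its minimum over $G\cap C$ is therefore attained at an extreme point $a$ with $\varphi(a)<1$. By (F1) and convexity, $a$ is an extreme point of $G$ and a minimizer over the whole of $G$.

As $T_a^G\subset T_a^F$, we have $\tau(G)\le j$. If $\tau(G)=j$, then $T^G_a=T^F_a$, and $a$ is a rim point of $G$ by (4).

*Step 2: a connected set of optimality systems.*

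Let $m\in\operatorname{ri}F$ and $R=F\cap(2m-F)$. Since $\varphi\le2\varphi(m)$ on $R$, the set $R$ is compact, and it lies in $V$ once $m$ is close enough to $p$. For a linear form $h$, let $F^h$ be the set of its minimizers over $F$. Define
$$\Gamma=\{(q,h,q',h'):\ q\in F^h,\ q'\in F^{h'},\ q+q'=2m,\ h-h'\in\mathbb S\}.$$

If $B(m,\rho)\subset F$, every element of $\Gamma$ satisfies
$$\rho(\|h\|+\|h'\|)\le h(m-q)+h'(m-q')=(h-h')(m-q)\le\operatorname{diam}R .$$
Being closed and bounded, $\Gamma$ is compact.

Let $\Gamma_\theta$ be the part of $\Gamma$ where $h-h'=\theta$. The point $m$ is interior to both $F$ and $2m-F$. The sum rule for normal cones, applied at a minimizer of $\theta$ over $R$, thus shows that $\Gamma_\theta\neq\emptyset$.

If $(q,h,q',h')\in\Gamma_\theta$ and $a\in R$, then
$$\theta(a)-\theta(q)=\big(h(a)-h(q)\big)+\big(h'(2m-a)-h'(q')\big),$$
and both brackets are non-negative. So $q$ minimizes $\theta$ over $R$, and every minimizer $a$ satisfies $a\in F^h$ and $2m-a\in F^{h'}$. It follows that $\Gamma_\theta$ is the product of a convex set of pairs $(q,q')$ and a convex set of pairs $(h,h')$.

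The compact set $\Gamma$ thus maps continuously onto the circle $\mathbb S$ with connected fibers. Hence $\Gamma$ is connected.

*Step 3: both faces can be made one-sided.*

Let $\Gamma_1$ (respectively $\Gamma_2$) be the set of elements of $\Gamma$ for which $F^h$ (respectively $F^{h'}$) is not one-sided. The face $F^h$ fails to be one-sided exactly when, for every $\theta\in\mathbb S$, some point of $F^h\cap C$ satisfies $\theta\le-\eta$. As $C$ is compact, $\Gamma_1$ and $\Gamma_2$ are closed.

They are also disjoint. Indeed, let $\theta=h-h'$, $a\in F^h$ and $a'\in F^{h'}$. Adding the inequalities $h(a)\le h(a')$ and $h'(a')\le h'(a)$ gives $\theta(a)\le\theta(a')$. If neither face were one-sided, we could choose $a$ and $a'$ with $\theta(a)\ge\eta$ and $\theta(a')\le-\eta$.

Finally, the involution $(q,h,q',h')\mapsto(q',h',q,h)$ exchanges $\Gamma_1$ and $\Gamma_2$, so they are both empty or both nonempty. In either case they cannot cover the connected set $\Gamma$.

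For an element outside their union, the faces $F(q)\subset F^h$ and $F(q')\subset F^{h'}$ are one-sided. They meet $V$, since $q,q'\in R$. Step 1 completes the proof. $\square$

**Proof of Theorem 3.1.** Let $\Sigma_r$ be the set of affine combinations of $r$ points of $M$. It is a $C^1$ image of $M^r\times\mathbb R^{r-1}$, so its Hausdorff dimension is less than $r(d+1)$. As $\tau(K)\le d$, it suffices to prove, for all $j\ge1$ and all faces $F$ of $K$, that

$$\tau(F)\le j\ \Longrightarrow\ \operatorname{ri}F\subset\Sigma_{4^j-1}. \tag{5}$$

For $j=1$, Lemma 3.3 and (F3) show that $\operatorname{aff}F$ is spanned by at most three points of $M$. Let $j\ge2$, assume (5) for $j-1$, and set $r=4^{j-1}-1$. Let $F$ have type $j$.

*Case 1: $F$ has a rim point.* Lemma 3.4 and the induction hypothesis provide a nonempty relatively open set $W\subset\partial F$ contained in $\Sigma_r$. By (F3) and (F4), there is $z\in M\cap F$ such that $\{z\}*W$ has positive volume.

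Let $w\in\operatorname{aff}F$. Integration in polar coordinates around $w$ shows that some line through $w$ meets $\{z\}*W$ in two distinct points. Thus $w$ is an affine combination of $z$ and two points of $W$, and $F\subset\Sigma_{2r+1}$.

*Case 2: $F$ is arbitrary.* Let $p$ be an exposed base point, let $w\in\operatorname{ri}F$, and set $m=p+\varepsilon(w-p)$ with $\varepsilon>0$ small. By Lemma 3.5, Case 1 and the induction hypothesis, $m$ is the midpoint of two points of $\Sigma_{2r+1}$. As $w$ lies on the line through $p\in M$ and $m$, we get $w\in\Sigma_{4r+3}=\Sigma_{4^j-1}$. This proves (5). $\square$

## 4. A quadratic bound in the presence of one strongly convex function.

We now add to $(H)$ an assumption bearing on a single affine function.

$(Q)$ *There are a linear map $\pi:E\to\mathbb R^l$ whose restriction to $M$ is a $C^1$ embedding, an affine function $e$ on $E$, and a $C^2$ function $\omega$ with positive definite Hessian on a convex open set containing $\pi(M)$, such that $e=\omega\circ\pi$ on $M$.*

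**Theorem 4.1.** *Under $(H)$ and $(Q)$, it holds that $\dim K\le\frac32d(d+1)-1$.*

By strict convexity of $\omega$, the manifold $M$ contains no segment. Therefore

$$O\cap\operatorname{sk}K=O\cap\operatorname{ext}K. \tag{6}$$

The next lemma will take the place of Lemma 3.5.

**Lemma 4.2.** *Let $F$ have type $j\ge2$ and no rim point. Then $\operatorname{ext}F$ is a $j$-dimensional $C^1$ submanifold near each base point $p$.*

**Proof of Lemma 4.2.** Among the affine equations of $\operatorname{aff}F$, choose $d-j$ whose linear parts are independent on $T_pM$. Near $p$, they define a $j$-dimensional $C^1$ submanifold $N\subset M$ which contains the extreme points of $F$. For $q\in\operatorname{ext}F$ near $p$ we have $T_q^F\subset T_qN$, hence $T^F_q=T_qN$ by (2).

Suppose that there are points $z_i\in N\setminus\operatorname{ext}F$ tending to $p$. Consider the affine functions
$$f_i(a)=e(a)-\omega(\pi z_i)-\langle\nabla\omega(\pi z_i),\pi a-\pi z_i\rangle .$$
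For $a\in M$ near $p$, the value $f_i(a)$ lies between two fixed positive multiples of $\|a-z_i\|^2$.

Fix a small compact neighborhood $F\cap H\subset O$ of $p$ in $F$, and let $q_i$ be an extreme point of $F\cap H$ minimizing $f_i$. By (F1), $q_i\in M$. Since $f_i(q_i)\le f_i(p)\to0$, we have $q_i\to p$. For large $i$, the point $q_i$ is thus a base point of $F$ which minimizes $f_i$ over $F$. In particular, $q_i\ne z_i$.

Along a subsequence, $(q_i-z_i)/\|q_i-z_i\|$ tends to a unit vector $v\in T_pN$. Choose $v_i\in T_{q_i}N=T^F_{q_i}$ tending to $v$. The value at $v_i$ of the linear part of $f_i$, divided by $\|q_i-z_i\|$, equals
$$\frac{\langle\nabla\omega(\pi q_i)-\nabla\omega(\pi z_i),\pi v_i\rangle}{\|q_i-z_i\|}\ \longrightarrow\ \langle\nabla^2\omega(\pi p)\,\pi v,\pi v\rangle>0 .$$
So $q_i$ is a rim point for large $i$, a contradiction. Hence $\operatorname{ext}F=N$ near $p$. $\square$

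**Proof of Theorem 4.1.** Cover $M$ by countably many $C^1$ charts. Let $M_j$ be the set of points which have at least $j$ rational coordinates in one of these charts. It is a countable union of $C^1$ manifolds of dimension $d-j$, and it meets every $j$-dimensional $C^1$ submanifold of $M$ in a dense subset. Define an increasing chain of $\sigma$-compact sets by
$$Y_1=M_1*M,\qquad R_j=M*Y_{j-1},\qquad Y_j=M_j*R_j\qquad(2\le j\le d).$$
The set $Y_d$ is covered by countably many $C^1$ images of manifolds of dimension
$$2d+\sum_{j=2}^d\big((d+1)+(d-j+1)\big)=\tfrac32d(d+1)-1 .$$
It therefore suffices to prove, for $1\le j\le d$ and all faces $F$ of $K$, that

$$\tau(F)\le j\ \Longrightarrow\ F\cap Y_j \text{ has positive volume in } F. \tag{7}$$

Let $j=1$. By Lemma 3.3 and (6), either $F$ is a point of $M$, or $\dim F=2$ and $\partial F$ contains a strictly convex arc lying in $M$. Such an arc meets $M_1$, and the cone over the arc from any of its points has positive area. So (7) holds.

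Let $j\ge2$, assume (7) for $j-1$, and let $F$ have type $j$.

*Case 1: $F$ has a rim point.* For every $q$ in the open set $W$ of Lemma 3.4, the set $F(q)\cap Y_{j-1}$ has positive volume in $F(q)$. By Proposition 1.6, $\partial F\cap Y_{j-1}$ has positive surface measure. By (F3) and (F4), $F\cap R_j$ has positive volume.

*Case 2: $F$ has no rim point.* Let $p$ be a base point. By Lemma 4.2, $\operatorname{ext}F$ is a $j$-dimensional manifold near $p$. If $q\in\partial F$ is close to $p$, the proper face $G=F(q)$ has an extreme point $q'$ close to $p$. Hence $\tau(G)\le\dim T^G_{q'}\le j$.

Suppose that $G$ has type $j$ and no rim point. Then $\operatorname{ext}G$ is also a $j$-dimensional manifold near $q'$, so it coincides there with $\operatorname{ext}F$. By (6) and (F3) this forces $\operatorname{aff}G=\operatorname{aff}F$, which is impossible.

So $G$ has type less than $j$ or falls under Case 1. In both situations, $G\cap R_j$ has positive volume in $G$. By Proposition 1.6, $\partial F\cap R_j$ has positive surface measure. The set $M_j\cap\operatorname{ext}F$ is dense in $\operatorname{ext}F$ near $p$, so it spans $\operatorname{aff}F$. By (F4), $F\cap Y_j$ has positive volume, and (7) is proved. $\square$

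## 5. Applications of Theorems 3.1 and 4.1 to the duality gap and to the two-piece property.

We can now state the main result. The case $S=\mathbb R^d$, with $X$ an arbitrary nonempty closed set, is included.

**Theorem 5.1.** *Let $X$ be a nonempty closed subset of $\mathbb R^n$, contained in a $d$-dimensional $C^1$ submanifold $S$. Let $\mathcal F$ be a gap-free class on $X$ whose members are restrictions of $C^1$ functions on $S$. Then*
$$\dim\mathcal F\le(d+1)\,4^d .$$
*Moreover,*
$$\dim\mathcal F\le\tfrac32\,d(d+1)$$
*in each of the following cases:*

*a) $\mathcal F$ contains the restriction of a $C^2$ function on $\mathbb R^n$ with everywhere positive definite Hessian, for instance $\|x\|^2$,*

*b) $X=S$ is of class $C^2$, and some dominant function is of class $C^2$ (the latter is automatic when $X$ is compact).*

**Proof of Theorem 5.1.** By Remark 2.2, we may assume that $\mathcal F$ is finite-dimensional and still contains the function mentioned in a) or b). Extend $f_1,\dots,f_r$ to $C^1$ functions on $S$. Then $M=\Phi(S)$ is a $d$-dimensional $C^1$ submanifold, and $\operatorname{sk}K\subset\Phi(X)\subset M$ by Theorem 2.1. Thus $(H)$ holds with $O=\mathbb R^{n+r}$. The first bound follows from Theorem 3.1 and relation (1).

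In case a), let $\omega$ be the given function, and take $f_1=\omega$. Condition $(Q)$ holds with $\pi$ the projection onto the first $n$ coordinates.

In case b), let $e$ be a dominant $C^2$ function. For small $a\in\mathbb R^n$, the function $e_a=e-\langle a,\cdot\rangle$ is dominant. For almost every such $a$ it has a unique minimizer $x_0$, since the convex function $a\mapsto-\inf_Xe_a$ is almost everywhere differentiable. For almost every $a$ its critical points are non-degenerate, by Sard's theorem applied to the $C^1$ map $(x,\nu)\mapsto\nabla_Se(x)+\nu$ from the $n$-dimensional normal bundle of $S$ to $\mathbb R^n$.

Fix $a$ with both properties. Then $\Phi(x_0)$ is an extreme point of $K$. Near $x_0$, the orthogonal projection onto $T_{x_0}S$ is a $C^2$ chart in which $e_a$ has a positive definite Hessian. Hence $(H)$ and $(Q)$ hold with $O$ a small neighborhood of $\Phi(x_0)$ and $M$ replaced by $M\cap O$.

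In both cases, Theorem 4.1 and relation (1) give the second bound. $\square$

**Remark 5.2.** Differentiability cannot be dropped, even at one point. Let $d\ge2$, and let $\mathcal F$ consist of the functions $c+h$ on $\mathbb R^d$, where $c$ is constant and $h$ is positively homogeneous of degree one and $C^\infty$ off the origin. These functions are Lipschitz, and $\|x\|$ is dominant.

In a finite-dimensional subclass containing $\|x\|$, we may choose $\Phi$ positively homogeneous. Then $K$ is a pointed cone whose compact base is the convex hull of the image of the unit sphere. Its apex and its extreme rays lie in $\Phi(\mathbb R^d)$. By Theorem 2.1, $\mathcal F$ is a gap-free class of infinite dimension.

The affine functions are needed too. Composing this class with $x\mapsto\|x\|x$ gives an infinite-dimensional space of $C^1$ functions whose regular problems have no gap.

**Remark 5.3.** By Proposition 1.3, the second bound in Theorem 5.1 is attained for $d=1$, and is less than three times the best possible bound for every $d$. Both bounds apply, a fortiori, to classes which have no gap for problems with several constraints.

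The last result is the $C^1$ counterpart of Proposition 1.4. Its proof uses Kuiper's top-set argument (see [3]).

**Corollary 5.4.** *Let $\iota:X\to\mathbb R^N$ be a $C^1$ immersion of a compact $d$-manifold without boundary. Assume that $\iota$ has the two-piece property and that its image lies in no hyperplane. Then $N<(d+1)4^d$. If the image lies on a sphere, then $N<\frac32d(d+1)$.*

**Proof of Corollary 5.4.** Let $K=\operatorname{co}\iota(X)$. We claim that $\iota^{-1}(F\cap H)$ is connected or empty for every face $F$ of $K$ and every closed half-space $H=\{g\le0\}$.

This holds for $F=K$. Assume that it holds for $F$, and let $G=F\cap\{f=0\}$, where $f$ is affine and non-negative on $F$. The compact sets $F\cap\{f+\varepsilon g\le0\}$ decrease to $G\cap H$ as $\varepsilon\downarrow0$, and a decreasing intersection of compact connected sets is connected. So the claim holds for $G$. Every face is reached in finitely many such steps.

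In particular, $\iota(X)$ meets each edge of $K$ in a connected set containing both endpoints, so $\operatorname{sk}K\subset\iota(X)$. The preimage of an extreme point $p$ is finite and connected, hence a single point. Thus $\iota(X)$ is a $C^1$ submanifold near $p$, and Theorem 3.1 applies.

If the image lies on a sphere with center $c$, then $(Q)$ holds with $\pi$ the identity, $\omega=\|\cdot-c\|^2$ and $e$ constant. Theorem 4.1 gives the second bound. $\square$

## 6. Conclusions

The criterion of [6] may hold for an individual problem with very irregular data. When it is required throughout a linear class of $C^1$ data, it bounds the dimension of the class in terms of the number of variables alone (Theorem 5.1). Every larger $C^1$ class contains a regular problem with one constraint and a positive duality gap. Lipschitz data obey no such bound (Remark 5.2).

We have not determined the optimal bounds. In particular, we do not know whether the exponential bound can be replaced by a polynomial one without assumption $(Q)$, nor whether some $C^1$ gap-free class has a larger dimension than the quadratic functions.
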